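\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\st}{\mathit{start}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Rejoining Flows in Stochastic Network Calculus:\\
Delay Decay Rates under Blind Multiplexing\\ Are PSPACE-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pay multiplexing only once principle gives the stochastic network calculus (SNC) an efficient end-to-end analysis of tree-reducible networks.
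It has been open whether an accurate and efficient analysis exists for all feedforward networks, where flows may separate and rejoin.
We show that under blind multiplexing there is none, unless $\mathrm{P}=\mathrm{PSPACE}$.
Our benchmark is the exponential decay rate $\gamma$ of the delay violation probability under the worst scheduling policy.
We consider constant-rate servers and independent flows with i.i.d., finitely supported increments, positive for the flow of interest.
We first characterize $\gamma$ in every stable feedforward network of this kind, without H\"older's inequality, and approximate it in polynomial space.
We then prove that, for every $\delta\in(0,1)$, it is PSPACE-complete to distinguish networks of size $N$ with $\gamma\geq 1$ from those with $\gamma\leq 2^{-N^{1-\delta}}$, even if only one flow is random.
These instances are heavily loaded.
If servers may exceed their guaranteed rate, the same gap is NP-hard at any fixed utilization.
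The construction also shows that the worst-case delay of deterministic network calculus, in feedforward networks under blind multiplexing, is PSPACE-hard to approximate within $2^{N^{1-\delta}}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Stochastic network calculus (SNC) bounds the probability that the end-to-end delay of a flow exceeds a target $T$.
It grew out of the deterministic theory of Cruz~\cite{Cruz91}, and its branch based on moment-generating functions (MGF)~\cite{Chang00,Fidler06} yields bounds that decay exponentially in $T$.
A bound that is meant for rare events should have about the right decay rate, since an error in this rate carries over, by the same factor, to high delay quantiles.

Bouillard, Nikolaus and Schmitt~\cite{BNS21} used the pay multiplexing only once (PMOO) principle to analyse tree-reducible networks with independent inputs in one step, without H\"older's inequality.
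Their bounds hold under \emph{blind} multiplexing, that is, for every work-conserving policy.
When flows separate and rejoin, they first transform the network into a tree, by cutting flows or by unfolding, and H\"older's inequality returns.
They obtain good results for the four-server diamond network, and leave an accurate and efficient analysis of general feedforward networks as future work.
As a way forward, they suggest searching for good cuts, possibly by machine learning as in~\cite{GB19}.

Known complexity results do not exclude this.
In the deterministic setting, computing the \emph{exact} worst-case delay of a feedforward network is NP-hard~\cite{BJT10,BT16}, which leaves room for good approximations.
Indeed, fast heuristics perform well in experiments~\cite{BoNS16}.

In this paper, we determine how hard the problem is.
We write $\gamma$ for the best decay rate that a bound valid under blind multiplexing can have, and $N$ for the number of bits that describe the network.
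Our contributions are the following.
\begin{itemize}
\item We give a formula for $\gamma$ in every stable feedforward network with constant-rate servers and independent, i.i.d., finitely supported arrivals, where the increments of the flow of interest are positive (Theorem~\ref{th:exact}).
It loses nothing to dependencies between flows, and can be evaluated approximately in polynomial space.
\item Our main result, Theorem~\ref{th:main}, is a matching hardness result: distinguishing $\gamma\geq1$ from $\gamma\leq2^{-N^{1-\delta}}$ is PSPACE-complete.
One random flow suffices.
Unless $\mathrm{NP}=\mathrm{PSPACE}$, every polynomial-time analysis loses this factor on some networks, even when it is given the best cuts and parameters for free (Corollary~\ref{cor:advice}).
\item For deterministic network calculus under blind multiplexing, we strengthen the NP-hardness of exact computation to PSPACE-hardness of approximation within $2^{N^{1-\delta}}$ (Corollary~\ref{cor:dnc}).
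\item The networks of Theorem~\ref{th:main} have utilizations exponentially close to~1.
For servers that may exceed their guaranteed rate, as in~\cite{BNS21}, the same gap remains NP-hard at any fixed utilization, however small (Theorem~\ref{th:light}).
\end{itemize}

\section{Network Calculus Framework and Stochastic Satisfiability}
\label{sec:framework}
We describe the network model in Subsection~\ref{sec:model}, our two basic inequalities in Subsection~\ref{sec:deficits}, and the problem we reduce from in Subsection~\ref{sec:ssat}.

\subsection{Networks, schedules and decay rates}
\label{sec:model}
Time is discrete and data are continuous.
A feedforward network has servers $1,\ldots,n$ and flows $1,\ldots,m$, and each flow visits an increasing sequence of servers.
We write $i\in j$ if flow $i$ crosses server $j$.
Flow~1 is the flow of interest.

\paragraph{Schedules}
Let $A_i(t)$ and $D_i(t)$ be the amounts of flow $i$ that enter and leave the network in slots $1,\ldots,t$.
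Define $A_i^{(j)}$ and $D_i^{(j)}$ in the same way for server $j$.
The output of a server is the input of the next server on the path, in the same slot.
A \emph{schedule} is a choice of non-decreasing processes $D_i^{(j)}\leq A_i^{(j)}$, starting from~0, such that server $j$ transmits at least $C_j$ in every slot at the end of which it is backlogged.

These are the work-conserving $S$-servers of~\cite{BNS21} with $S(s,t)=C_j(t-s)$.
We call this the \emph{guaranteed-rate} model.
In the \emph{exact-rate} model we also require that server $j$ never transmits more than $C_j$ in a slot.
We write $\st_j(t)$ for the last time $s\leq t$ at which server $j$ is empty.
For $t<t'$, either $\st_j(t')=\st_j(t)$ or $\st_j(t')\geq t$.

\paragraph{Arrivals}
We assume that
\begin{itemize}
\item[$(H_1)$] the flows are mutually independent, and the increments of flow $i$ are i.i.d.\ with a finitely supported law $\mu_i$ of mean $\bar a_i$;
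\item[$(H_2)$] every server has a positive \emph{slack} $\eps_j=C_j-\sum_{i\in j}\bar a_i$;
\item[$(H_3)$] the smallest possible increment $a_{\min}$ of flow 1 is positive.
\end{itemize}
The utilization of server $j$ is $1-\eps_j/C_j$.
All parameters are rationals written in binary, and the \emph{size} $N$ is the length of the description of the network.

\paragraph{Decay rate}
The virtual delay is $d(t)=\inf\{T\in\N\mid A_1(t)\leq D_1(t+T)\}$, so $d(t)\geq T$ means $A_1(t)>D_1(t+T-1)$.
A \emph{policy} selects a schedule as a measurable function of the arrivals.
We set
$$\Psi(T)=\sup_{\text{policies}}\ \sup_{t}\ \p(d(t)\geq T)\qquad\text{and}\qquad\gamma=\lim_{T\to\infty}-\frac1T\ln\Psi(T).$$
Thus $\Psi$ is the best delay bound that is valid under blind multiplexing.
Theorem~\ref{th:exact} shows that the limit exists.

\subsection{Deficits}
\label{sec:deficits}
The \emph{deficits} of a flow $f$ before and after server $j$ are
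$X_f^{j-}=A_f-A_f^{(j)}$ and $X_f^{j}=A_f-D_f^{(j)}$.
They are non-negative, and the deficit of a flow before its first server is zero.
Suppose that each flow $f\in j$ enters the network at a constant rate $r_f$, and let $s=\st_j(t)$.
The server is empty at time $s$ and transmits at least $C_j(t-s)$ during $(s,t]$.
Hence
\begin{align}
X_f^j(t)&\leq X_f^{j-}(s)+r_f(t-s)\qquad\text{for all }f\in j,\label{eq:a}\\
\sum_{f\in j}X_f^j(t)&\leq\sum_{f\in j}X_f^{j-}(s)-\eps_j(t-s).\label{eq:b}
\end{align}
Summing~\eqref{eq:b} along a tree is the PMOO argument.
Inequality~\eqref{eq:a} adds that building a deficit takes time.

\subsection{Stochastic satisfiability}
\label{sec:ssat}
A \emph{stochastic formula}~\cite{Pap85} $\Phi$ consists of $h$ clauses over Boolean variables $x_1,\ldots,x_v$, each of which is \emph{existential} or \emph{random}.
The variables are set in order, random ones by a fair coin and existential ones by a player who sees the earlier values.
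We write $\val(\Phi)$ for the largest expected number of satisfied clauses.
The next lemma is known, and stronger versions appear in~\cite{CFLS97}.

\begin{lemma}
\label{lem:ssat}
It is PSPACE-hard to distinguish $\val(\Phi)=h$ from $\val(\Phi)\leq h-\frac12$.
\end{lemma}
\begin{proof}
By Shamir's theorem~\cite{Sha92} (see~\cite[Chapter~8]{AB09}), every language in PSPACE has a public-coin interactive proof that accepts members with probability~1 and non-members with probability at most $\frac12$.
Take the coins as random variables and the bits of the prover as existential ones.
Express the final test of the verifier by clauses, with auxiliary existential variables that are set last.
When the verifier rejects, at least one clause fails.
\end{proof}

\section{Exact Decay Rates in Feedforward Networks}
\label{sec:exact}
In this section, we reduce the computation of $\gamma$ to a deterministic problem.
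Probabilities are only attached to the external arrivals, so dependencies inside the network never have to be bounded.
All statements hold in both server models.

\begin{definition}
A \emph{scenario} of length $H$ gives, for each flow $i$ and each slot $k\leq H$, a probability law $\nu_{i,k}$ on the support of $\mu_i$.
In slot $k$, flow $i$ sends exactly the mean of $\nu_{i,k}$.
The \emph{cost} of the scenario is $\sum_{i,k}\KL(\nu_{i,k}\|\mu_i)$, where $\KL$ is the relative entropy.
For an integer $\tau\geq1$, let $I(\tau)$ be the infimum of the costs of the scenarios that admit a schedule with \emph{delay $\tau$}, meaning that $A_1(k)>D_1(k+\tau-1)$ for some $k\leq H-\tau+1$.
\end{definition}

Let $E_0$ be one plus the largest of all the rates $C_j$ and all possible increments, and let
$$\Delta=\lceil 2(4m^2)^nE_0/a_{\min}\rceil+1.$$

\begin{theorem}
\label{th:exact}
Under $(H_1)$--$(H_3)$, the limit $\gamma\in[0,\infty]$ exists, and for every integer $\tau>\Delta$,
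\begin{equation}
\label{eq:sandwich}
\frac{I(\tau)}{\tau+\Delta}\leq\gamma\leq\frac{I(\tau)}{\tau-\Delta}.
\end{equation}
The value of $\gamma$ does not change if policies must be non-anticipating.
Given a network and rationals $0<g<g'$, one can distinguish $\gamma\leq g$ from $\gamma\geq g'$ in polynomial space.
\end{theorem}

The proof uses two lemmas, which are proved in Appendix~\ref{app:lemmas}.
An \emph{$E$-loose} schedule is defined like a schedule, except that server $j$ is required to transmit at least $C_j$ only in the slots that it begins with a backlog of at least $E$.

\begin{lemma}[Tracking]
\label{lem:track}
Let $E\geq\max_jC_j$.
Consider an $E$-loose schedule for arrivals $(A_i)$, and other arrivals $(A'_i)$ with $|A'_i-A_i|\leq E$ at all times.
Then there is a schedule for $(A_i')$ whose processes all stay within $(4m^2)^nE$ of the loose ones.
It can be built without knowing future values of $(A_i')$.
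If the $C_j$ and all values of the $A_i'$ are multiples of some $\eta\in(0,E]$, so are all its values.
\end{lemma}

\begin{lemma}[Draining]
\label{lem:drain}
There is a number $\kappa>0$, computable in polynomial time, with the following property.
If a scenario of length $H$ has a schedule in which the network is non-empty at all times $1,\ldots,H$, then its cost is at least $H/\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $L\geq1$ be an integer.
By $(H_3)$ and the choice of $\Delta$, if $A_1'$ and $D_1'$ are within $(4m^2)^nE_0L$ of $A_1$ and $D_1$, then
\begin{equation}
\label{eq:shift}
A_1(t)>D_1(t')\quad\Longrightarrow\quad A_1'(t+(\Delta-1)L)>D_1'(t').
\end{equation}
Group the slots into frames of length $L$.
The empirical laws of the increments in $H$ consecutive frames form a scenario.
By the method of types~\cite[Section~2.1]{DZ98}, at most $(L+1)^{NH}$ scenarios arise in this way, and one of cost $c$ has a probability between $(L+1)^{-NH}e^{-Lc}$ and $e^{-Lc}$.

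\emph{Upper bound on $\Psi$.}
Suppose that $d(t)\geq L(\tau+\Delta)$, and put $k=\lceil t/L\rceil$ and $k_1=k+\tau+\Delta-1$.
Sample all processes at the multiples of $L$ and divide them by $L$.
This gives an $E_0$-loose schedule for the empirical scenario: during a frame, a server either stays backlogged or transmits all of its initial backlog.
The sampled processes satisfy $A_1(k)>D_1(k_1)$.
By Lemma~\ref{lem:track} and~\eqref{eq:shift} with $L=1$, the same scenario has a schedule with $A_1(k+\Delta)>D_1'(k_1)$.

Let $k_1-H$ be the last time before $k_1$ at which the network is empty in this schedule.
It precedes $k+\Delta$.
So the last $H$ frames form a scenario with delay $\tau$, and their cost is at least $\max(I(\tau),H/\kappa)$.
Therefore, uniformly in $t$ and in the policy,
$$\p\big(d(t)\geq L(\tau+\Delta)\big)\leq\sum_{H\geq1}(L+1)^{NH}e^{-L\max(I(\tau),H/\kappa)}.$$
For $\lambda\in(0,1)$, the maximum is at least $(1-\lambda)I(\tau)+\lambda H/\kappa$.
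Hence the sum is at most $e^{-(1-\lambda)LI(\tau)}$ for large $L$.

\emph{Lower bound on $\Psi$.}
Fix a scenario of cost $c$ and a schedule with $A_1(k)>D_1(k+\tau-1)$.
Stretch time and data by $L$ and interpolate linearly.
The result is $E_0L$-loose, because a server that transmits less than $C_j$ in a slot begins it with a backlog below $C_j$ and ends it empty.
Round the laws $\nu_{i,k}$ to multiples of $1/L$.
With probability $e^{-L(c+o(1))}$ these are the empirical laws of the first frames.
For large $L$, the arrivals are then within $E_0L$ of the stretched ones.
Follow the schedule of Lemma~\ref{lem:track} as long as the arrivals stay that close, and serve arbitrarily afterwards.
This policy is non-anticipating, and by~\eqref{eq:shift} it shows $\Psi(L(\tau-\Delta))\geq e^{-L(c+o(1))}$.

Since $\Psi$ is non-increasing, the lower and upper limits of $-\frac1T\ln\Psi(T)$ both satisfy~\eqref{eq:sandwich}.
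Letting $\tau\to\infty$ shows that they agree.

\emph{Polynomial space.}
Choose $\tau$, with polynomially many bits, such that $I_0=g(\tau+\Delta)+1$ satisfies $I_0+3<g'(\tau-2\Delta)$.
If $\gamma\leq g$, some scenario of cost at most $I_0$ has delay $\tau$.
Keep only the non-empty period of the network that leads up to this delay.
By Lemma~\ref{lem:drain}, its length is at most $\kappa I_0$.

Now round all its laws to a common denominator $Q$.
We have $|x\ln x-y\ln y|\leq2\sqrt{|x-y|}$ on $[0,1]$, and every atom of $\mu_i$ has mass at least $2^{-N}$.
So there is a $Q$ with polynomially many bits, depending only on the input, for which the cost changes by at most~1 and the cumulative arrivals by at most $E_0$.
By Lemma~\ref{lem:track} and~\eqref{eq:shift}, the rounded scenario has a schedule with delay $\tau-\Delta$ whose values have polynomially many bits.

A non-deterministic machine guesses such a scenario and schedule, one slot at a time.
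It stores the current values of the cumulative processes, one marked value $A_1(k)$, two counters, and the cost with a total error of at most~1.
It accepts if it finds delay $\tau-\Delta$ within $\kappa I_0$ slots at a computed cost of at most $I_0+2$.
It can accept if $\gamma\leq g$.
If it accepts, then $I(\tau-\Delta)\leq I_0+3$, and~\eqref{eq:sandwich} gives $\gamma<g'$.
We conclude with Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$~\cite{Sav70}.
\end{proof}

\section{Hardness of Feedforward Network Analysis}
\label{sec:hard}
We now come to the main result.

\begin{theorem}
\label{th:main}
Fix $\delta\in(0,1)$ and either server model.
For feedforward networks of size $N$ that satisfy $(H_1)$--$(H_3)$, it is PSPACE-complete to distinguish
$$\gamma\geq1\qquad\text{from}\qquad\gamma\leq2^{-N^{1-\delta}}.$$
This holds even if flow 1 crosses one server, and all flows have constant rate except for one, whose increments take two values.
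\end{theorem}

Membership in PSPACE follows from Theorem~\ref{th:exact}.
For hardness, we turn a stochastic formula into a \emph{block}: a network of constant-rate flows with an \emph{input flow} and an \emph{output flow}, both of rate~1.
The input flow reaches the block with a deficit created upstream, and all other flows start inside the block.
The largest possible ratio of output deficit to input deficit will encode $\val(\Phi)$.
We describe a server by its flows and its slack, which together determine $C_j$.

\subsection{Planning deficits}
\label{sec:plans}
Every server in this section carries one extra flow, its \emph{filler}, which crosses no other server.
Fillers are left out of all descriptions and sums.
This keeps~\eqref{eq:b} valid, since a filler has no deficit before its server.
Let $\Lambda\geq1$ be at least $\eps_j+\sum_{f\in j}r_f$ for every server $j$ of a block.
All fillers have rate $\varphi=(m+1)\Lambda$, where $m$ counts the other flows.
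A filler lets a server stay backlogged without holding data that we care about.
This makes schedules easy to specify.

\begin{definition}
A \emph{plan} is a choice of non-negative deficits, zero at time 0, for the input flow and for all flows after all their servers, such that
\begin{itemize}
\item[$(P_1)$] every deficit $X$ of a flow $f$ satisfies $X(t)\leq X(s)+r_f(t-s)$ for $s\leq t$;
\item[$(P_2)$] $X_f^j\geq X_f^{j-}$;
\item[$(P_3)$] $\sum_{f\in j}X_f^j(t)\leq W_j(t)$, where $W_j(t)=\max_{s\leq t}\big[\sum_{f\in j}X_f^{j-}(s)-\eps_j(t-s)\big]$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:realize}
For each deficit $X$ of a plan, let $\tilde X(0)=0$ and $\tilde X(t)=\max(X(t),\tilde X(t-1)-\Lambda)$.
The functions $\tilde X\geq X$ are the deficits of an exact-rate schedule.
\end{lemma}
\begin{proof}
The functions $\tilde X$ inherit $(P_1)$ and $(P_2)$.
Define $\tilde W_j$ from them, so that $\tilde W_j\geq W_j$ and
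\begin{equation}
\label{eq:lindley}
\tilde W_j(t)=\max\Big(\sum_{f\in j}\tilde X_f^{j-}(t),\ \tilde W_j(t-1)-\eps_j\Big).
\end{equation}
We check $(P_3)$ by induction on $t$.
It is clear if $\tilde X_f^j(t)=X_f^j(t)$ for all $f\in j$.
Otherwise one of these deficits has just fallen by $\Lambda$.
Their sum has then fallen by at least $\Lambda-\sum_{f\in j}r_f\geq\eps_j$, and~\eqref{eq:lindley} applies.

Give the filler of $j$ the deficit $\tilde W_j-\sum_{f\in j}\tilde X_f^j\geq0$.
In one slot, $\tilde W_j$ rises by at most $\Lambda$ and each $\tilde X_f^j$ falls by at most $\Lambda$, so this deficit rises by at most $\varphi$.
All departure processes are therefore non-decreasing and bounded by the corresponding arrivals.
In slot $t$, server $j$ transmits $C_j-\eps_j-\tilde W_j(t)+\tilde W_j(t-1)$.
By~\eqref{eq:lindley} this is at most $C_j$, with equality if its backlog $\tilde W_j(t)-\sum_{f\in j}\tilde X_f^{j-}(t)$ is positive.
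\end{proof}

\subsection{The block of a stochastic formula}
\label{sec:block}
Let $\Phi$ have $v$ variables, $v_\exists$ of them existential, and $h$ clauses.
For each existential variable $x_i$, add $2h$ copies of the clause $x_i\vee\bar x_i$.
There are now $M=h+2hv_\exists$ clauses.

The block has layers $0,\ldots,K$, with $K=2v+1$.
Each layer has a family of flows that we call \emph{wires}.
At the output of layer $k$, wire $\ell$ is meant to reach a deficit $B_k+p_\ell$.
Here $B_k$ is a large common base, and the vector $p$ can be chosen from a set $P_k\subseteq[0,R_k]^{\text{wires}}$.
We set $R_0=1$ and $R_1=M$.
For $k\geq2$ we set $R_k=2R_{k-1}$ in the sum layers defined below, and $R_k=R_{k-1}$ otherwise.
The other parameters are
$$q=160v^2M,\qquad T_k=q^k\ \ (k\in\mathbb Z),\qquad r_k=\frac{q^5R_k}{T_k},\qquad\zeta=\frac1{3q^6},\qquad\Gamma=\frac{q^7R_K}{\zeta}.$$

\paragraph{Supply}
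The input flow crosses $K+1$ servers called \emph{clock tanks}, and then the \emph{attenuator}, which has slack $\Gamma-1$.
A second flow of rate~1 starts at the attenuator and crosses $M$ \emph{clause tanks}, one for each clause.
All tanks have slack $\zeta/T_{K+1}$.

\paragraph{Registers and gates}
The wires of layer $k$ have rate $r_k$.
They all cross one server of slack $(1+\zeta)\Gamma/T_k$, the \emph{register} of the layer.
So does a \emph{clock flow} of rate $\Gamma/(3\zeta T_k)$, which starts at a clock tank of its own.
For $k\geq1$, layer $k$ has one wire for each literal $\ell$.
This wire starts at its own server of slack $r_k/q$, called \emph{gate} $\ell$, and goes from there to the register.
The gate is also crossed by some wires of earlier layers, its \emph{inputs}.

\paragraph{The first two layers}
Layer 0 has a wire $(c,\ell)$ for each clause $c$ and each literal $\ell$.
It starts at the tank of $c$ if $\ell\in c$, and at the register otherwise.
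In layer~1, the inputs of gate $\ell$ are the $M$ wires $(c,\ell)$.
We put
$$P_0=\Big\{p\geq0\ \Big|\ \sum_\ell p_{c,\ell}\leq1\text{ for all }c,\ \ p_{c,\ell}=0\text{ if }\ell\notin c\Big\},\qquad
P_1=\Big\{\Big(\sum_cp_{c,\ell}\Big)_\ell\ \Big|\ p\in P_0\Big\}.$$

\paragraph{The other layers}
There are three types.
\begin{itemize}
\item In a \emph{copy layer} $k$, the only input of gate $\ell$ is wire $\ell$ of layer $k-1$. We put $P_k=P_{k-1}$.
\item A \emph{sum layer} $k$ for a variable $x_i$ follows a copy layer.
Let $\sigma$ exchange $x_i$ and $\bar x_i$ and fix all other literals.
Gate $\ell$ has two inputs.
One is wire $\ell$ of layer $k-1$.
The other is wire $\sigma(\ell)$ of layer $k-2$, which comes directly from the gate that it crossed in layer $k-1$.
We put $P_k=\{(p_\ell+p'_{\sigma(\ell)})_\ell\mid p,p'\in P_{k-2}\}$.
\item A \emph{floor layer} $k$ for a literal $\ell^*$ is a copy layer in which wire $\ell^*$ crosses one more server after the register, the \emph{keeper}.
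Let $\underline p=hR_k/M$, and let $\overline p$ be $R_k/M$ times the number of clauses that contain $\ell^*$.
The keeper has slack $(\overline p-\underline p)/((1-2/q)T_k)$.
We obtain $P_k$ from $P_{k-1}$ by replacing the coordinate $p_{\ell^*}$ by $\max(p_{\ell^*},\underline p)$.
\end{itemize}
We treat the variables in the order $x_v,\ldots,x_1$.
A random variable gets a copy layer and a sum layer.
An existential variable gets a floor layer for each of its two literals.
In a floor layer, coordinate $\ell^*$ has only been copied and added to itself since layer~1.
Hence $\overline p=\max_{p\in P_{k-1}}p_{\ell^*}$, and $2\underline p\leq\overline p\leq R_k$.

\paragraph{Bases}
Let $B_0=q^5$.
For $k\geq1$, let $B_k^{\rm in}$ be the sum of the bases of the inputs of a gate, that is, $MB_0$, $B_{k-1}$ or $B_{k-1}+B_{k-2}$.
Let $B_k=\frac q{q+1}B_k^{\rm in}+q^5R_k$.
By induction,
\begin{equation}
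\label{eq:bases}
q^5R_k\leq B_k^{\rm in}\leq kq^5R_k\qquad\text{and}\qquad B_k\leq(k+1)q^5R_k.
\end{equation}

\paragraph{Output}
Let $\mathcal L$ contain both literals of every existential variable and the positive literal of every random variable.
The wires $\ell\in\mathcal L$ of layer $K$ cross a last server, of slack~1.
The output flow starts there.

\begin{example}
A copy layer and a sum layer form a rejoin.
The sum gates see layer $k-2$ once through a register and once directly, hence at two different times.
The upstream network can produce two different vectors at these times, one for each outcome of the coin.
The register is shared by all wires, so the stored coordinates must come from a single vector.
With $v-v_\exists$ random variables, layer~0 is used at least $2^{v-v_\exists}$ times.
\end{example}

\begin{lemma}
\label{lem:value}
With $a=R_K/M$, we have $\max_{p\in P_K}\sum_{\ell\in\mathcal L}p_\ell=a(\val(\Phi)+3hv_\exists)$.
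\end{lemma}
\begin{proof}
Let $k$ be the last layer after $x_v,\ldots,x_{i+1}$ have been treated, and let $\mathcal L_i$ be the part of $\mathcal L$ that belongs to these variables.
For any set $U$ of literals of $x_1,\ldots,x_i$, put
$$V_i(U)=\frac M{R_k}\max_{p\in P_k}\sum_{\ell\in U\cup\mathcal L_i}p_\ell.$$
Let $\val_i(U)\in[0,h]$ be the value of the game on $x_{i+1},\ldots,x_v$ for the original clauses, when the true literals of the first $i$ variables are exactly those in $U$.
Let $n(U)$ count the existential variables with a literal in $U$, and let $n_i$ count the existential variables among $x_{i+1},\ldots,x_v$.
We claim that
$$V_i(U)=\val_i(U)+2h\,n(U)+3h\,n_i.$$
For $i=v$, both sides count the clauses that meet $U$.
If $x_i$ is random, then $V_{i-1}(U)$ is the average of $V_i(U\cup\{x_i\})$ and $V_i(U\cup\{\bar x_i\})$, which gives the claim for $i-1$.
If $x_i$ is existential, then
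$$V_{i-1}(U)=\max_{S\subseteq\{x_i,\bar x_i\}}\big[V_i(U\cup S)+(2-|S|)h\big].$$
Apart from $2h\,n(U)+3h\,n_i$, the bracket equals $\val_i(U\cup S)+3h$ if $|S|=1$, and $\val_i(U\cup S)+2h$ otherwise.
As $\val_i\in[0,h]$, the maximum is attained with $|S|=1$, and the claim follows again.
The lemma is the case $i=0$.
\end{proof}

Put $Y^*=|\mathcal L|B_K+a(h+3hv_\exists)$ and
$$\alpha=\frac{Y^*-a/2}{2\Gamma},\qquad\beta=\frac{Y^*-a/4}{2\Gamma}.$$
By~\eqref{eq:bases}, $Y^*\leq10v^2Mq^5a=q^6a/16$.
Hence $\alpha\leq\frac12$ and $\beta/\alpha\geq1+q^{-6}$.

In the next two subsections the input deficit is at most some $b>0$.
We measure both time and data in units of $b/\Gamma$.
This changes no rate, the input deficit is now at most $\Gamma$, and a slot has length $\Gamma/b$.

\subsection{An upper bound for all schedules}
\label{sec:upper}

\begin{lemma}
\label{lem:upper}
Let $\val(\Phi)\leq h-\frac12$.
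In every guaranteed-rate schedule in which the input deficit never exceeds $b$, the output deficit never exceeds $\alpha b$.
\end{lemma}
\begin{proof}
Call a family of functions $(X_\ell)$ \emph{$(B,P,w)$-coherent} if, for every time interval of length at most $w$, there is a single $p\in P$ such that $X_\ell(t)\leq B+p_\ell$ for all $\ell$ and all $t$ in the interval.
We show by induction that the wires leave layer $k$ in a $(B_k,P_k,T_{k-1})$-coherent way.
Since $p\geq0$, a value that is at most $B$ puts no constraint on $p$.

\emph{Supply.}
By~\eqref{eq:b}, the total deficit after each clock tank is at most $\Gamma$.
At the attenuator, let $d=t-\st(t)$.
By~\eqref{eq:a} and~\eqref{eq:b}, the second flow has deficit at most $\min(d,\Gamma-(\Gamma-1)d)\leq1$.
So the total deficit after each clause tank is at most~1, and the wires of layer~0 are $(0,P_0,0)$-coherent before their register.

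\emph{Registers.}
Suppose that the wires of layer $k$ are $(B,P,0)$-coherent before the register, where $B\leq kq^5R_k$ and the coordinates of $P$ lie in $[0,R_k]$.
There are at most $q$ wires, so their total deficit is at most $q^7R_K=\zeta\Gamma$.
The clock flow adds at most $\Gamma$.
Thus~\eqref{eq:b} gives $t-\st(t)\leq T_k$ for all $t$.

Call $t$ \emph{high} if some wire has a deficit above $B+r_kT_k$ after the register at time $t$.
By~\eqref{eq:a}, a high time satisfies $t-\st(t)>T_k-R_k/r_k\geq(1-1/q)T_k$.
Two high times with different starts are therefore more than $(1-1/q)T_k$ apart.
In an interval of at most this length, all high times share one start $s$.
We apply~\eqref{eq:a} with the vector $p$ that belongs to time $s$.
This shows that the wires are $(B+q^5R_k,P,(1-1/q)T_k)$-coherent after the register.

\emph{Keepers.}
Take an interval of length at most $T_{k-1}=T_k/q$ and extend it to the left by $(1-2/q)T_k$.
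One $p\in P_{k-1}$ bounds the outputs of the register on the extended interval.
Let $t$ be in the original interval, and apply~\eqref{eq:b} at the keeper.
If $\st(t)$ lies in the extended interval, wire $\ell^*$ has deficit at most $B_k+p_{\ell^*}$.
Otherwise $t-\st(t)\geq(1-2/q)T_k$, and the deficit is at most $B_k+\overline p-(\overline p-\underline p)$.
So the wires are $(B_k,P_k,T_{k-1})$-coherent.

\emph{Inputs of the gates.}
Let $Y_\ell$ be the total deficit of the inputs before gate $\ell$ of layer $k$.
We claim that $(Y_\ell)$ is $(B_k^{\rm in},P,T_{k-4})$-coherent, where $P=P_{k-1}$ in a floor layer and $P=P_k$ otherwise.
This follows by adding the bounds of the induction hypothesis, except for the wires of layer $k-2$ in a sum layer.
Each of them has crossed a gate of slack $r_{k-1}/q=R_{k-2}/T_{k-5}$ as its only input.
By~\eqref{eq:b}, its deficit after that gate is at most its deficit before the gate at time $\st(t)$.
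It is at most $B_{k-2}$ if $t-\st(t)\geq T_{k-5}$.
These wires are thus still $(B_{k-2},P_{k-2},T_{k-3}-T_{k-5})$-coherent, and $T_{k-3}-T_{k-5}\geq T_{k-4}$.

\emph{Gates.}
Let $\eps=r_k/q$ and $d_0=B_k^{\rm in}/(r_k+\eps)$, so that $r_kd_0=B_k^{\rm in}-\eps d_0=\frac q{q+1}B_k^{\rm in}$.
Fix $t$, and let $d_\ell=t-\st(t)$ at gate $\ell$.
By~\eqref{eq:a} and~\eqref{eq:b}, the new wire satisfies
$$X_\ell(t)\leq\min\big(r_kd_\ell,\ Y_\ell(t-d_\ell)-\eps d_\ell\big).$$
If $X_\ell(t)>r_kd_0$, then $d_0<d_\ell<d_0+R_k/\eps=d_0+T_{k-4}$.
For these $\ell$, the times $t-d_\ell$ lie in one interval of length $T_{k-4}$.
So one $p\in P$ gives $X_\ell(t)\leq B_k^{\rm in}+p_\ell-\eps d_0$ for all of them.
The new wires are therefore $(\frac q{q+1}B_k^{\rm in},P,0)$-coherent before the register.
This completes the induction.

\emph{Output.}
By Lemma~\ref{lem:value}, the total deficit before the last server is always at most $Y^*-a/2=2\alpha\Gamma$.
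With $d=t-\st(t)$, the output deficit is at most $\min(d,2\alpha\Gamma-d)\leq\alpha\Gamma$.
\end{proof}

\subsection{A plan for winning formulas}
\label{sec:lower}

\begin{lemma}
\label{lem:lower}
Let $\val(\Phi)=h$.
There is an integer $b_0\geq1$ such that the following holds for every positive multiple $b$ of $b_0$.
If the input deficit satisfies $(P_1)$, equals $b$ at some time and is zero afterwards, then it extends to a plan in which the output deficit equals $\beta b$ at some time and is zero afterwards.
\end{lemma}
\begin{proof}
In our units, all durations below come from a finite list of rationals that does not depend on $b$.
We choose $b_0$ so that they are whole numbers of slots.

A server is \emph{transparent} when $X_f^j=X_f^{j-}$ for all its flows.
This satisfies $(P_2)$ and $(P_3)$.
It also inherits $(P_1)$, including at the moment when a server returns to being transparent.
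All servers are transparent except during the actions that we describe.

\emph{Supply.}
Let the input deficit be $\Gamma$ at time $t_0$.
The attenuator raises the deficit of the second flow at rate~1 until time $t_0+1$.
This satisfies $(P_3)$, because $\theta\leq\Gamma-(\Gamma-1)\theta$ for $\theta\leq1$.
During $(t_0+1,t_0+T_{K+1}]$, both supply flows have deficit zero.
In this period $W_j\geq(1-\zeta)\Gamma$ at the clock tanks and $W_j\geq1-\zeta$ at the clause tanks.
So a tank can give the flows that start there any deficits that respect $(P_1)$ and sum to at most this level, as often as we like.

\emph{Actions.}
In layer $k$ we use three actions.
Each starts at a time $s$ at which the server is transparent, and $\theta$ denotes the time elapsed since $s$.
\begin{itemize}
\item \emph{Gate.}
Let $\eps$ and $d_0$ be as in the proof of Lemma~\ref{lem:upper}, and let $d=d_0+R_k/r_k$.
By~\eqref{eq:bases}, $d\leq(k+1)T_k$.
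Suppose that the inputs have total deficit at least $y$ at time $s$ and zero during $(s,s+d]$, where $|y-B_k^{\rm in}|\leq R_k$.
Then $0\leq y-\eps d\leq r_kd$.
For $\theta\leq d$, give the new wire the deficit $\min(r_k\theta,y-\eps d)$.
This is at most $y-\eps\theta$, so $(P_3)$ holds.
The final value is
$$y-\eps d=\tfrac q{q+1}B_k^{\rm in}+(y-B_k^{\rm in})-R_k/q.$$
\item \emph{Register.}
During $(s-3\zeta T_k,s]$, the clock tank raises the clock deficit to $(1-\zeta)\Gamma$.
Then it drops it to zero.
For $\theta\leq(1-3\zeta)T_k$, give every wire the deficit $X^{j-}_\ell(s)+r_k\theta$.
Here $(P_2)$ follows from $(P_1)$ for $X_\ell^{j-}$.
Since $q\,r_kT_k\leq\zeta\Gamma$, we have $(P_3)$ by
$$(qr_k+\eps_j)\theta\leq(1+2\zeta)(1-3\zeta)\Gamma\leq(1-\zeta)\Gamma.$$
Each wire gains $q^5R_k-R_k/q$.
The action can be started again at time $s+T_k$.
\item \emph{Keeper.}
For $\theta\leq T_k$, give the wire the deficit $\max(X^{j-}(s+\theta),X^{j-}(s)-\eps_j\theta)$.
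This satisfies $(P_1)$--$(P_3)$.
The wire loses at most $\eps_jT_k\leq\overline p-\underline p+3R_k/q$.
\end{itemize}

\emph{Productions.}
Let $e_k=5(k+1)R_k/q$, which is at most $R_k$.
A \emph{production} of $p\in P_k$ ending at time $t$ is a set of actions in layers $0,\ldots,k$ and their tanks with two properties.
The deficits of all wires and clock flows of these layers vanish outside $(t-T_{k+1}/2,t]$.
At time $t$, each wire $\ell$ leaves layer $k$ with a deficit of at least $B_k+p_\ell-e_k$.

In a production we can \emph{switch off} any one wire of layer $k$, by setting its deficits to zero throughout.
The actions remain valid, and the other wires are not affected.
We show by induction that every $p\in P_k$ has a production ending at any time $t$ with $(t-T_{k+1}/2,t]\subseteq(t_0+1,t_0+T_{K+1}]$.
\begin{itemize}
\item \emph{Layer 0.}
The clause tanks raise the wires to $(1-\zeta)p$ within one time unit.
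Then the register acts.
\item \emph{Layer 1 and copy layers.}
Produce a suitable vector in layer $k-1$.
Then all gates act, and then the register acts.
\item \emph{Sum layers.}
To obtain $(p_\ell+p'_{\sigma(\ell)})_\ell$, produce $p$ in the copy layer $k-1$, ending at some time $s$.
In the last $(1-3\zeta)T_{k-1}\geq T_{k-1}/2$ time units of this production, only the register of layer $k-1$ acts.
During this time, produce $p'$ in layer $k-2$, also ending at $s$.
It passes the gates of layer $k-1$, which are transparent again.
Then the gates and the register of layer $k$ act.
\item \emph{Floor layers.}
Let $p\in P_{k-1}$.
If $p_{\ell^*}\geq\underline p$, proceed as in a copy layer.
Otherwise, produce in layer $k-1$ a vector whose coordinate $\ell^*$ is $\overline p$, ending at a time $s-T_k$, and let gate $\ell^*$ alone act from then on.
Next, produce $p$ in layer $k-1$ with wire $\ell^*$ switched off, ending at time $s$, and let the other gates act from then on.
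The two productions do not overlap, and the input of gate $\ell^*$ stays zero during its action.
The register acts twice, from $s-T_k+d$ and from $s+d$.
The keeper starts to act at the end of the first register action, and so holds wire $\ell^*$ until the end of the second.
\end{itemize}
For $k\geq1$, the inputs of a gate fall short of their target by at most $5kR_k/q$ in total, and we take $y$ to be the target minus this amount.
The gate, the register and the keeper add at most $(1+1+3)R_k/q$ to the shortfall, which gives $e_k$.
For $k=0$ the shortfall is at most $\zeta+1/q\leq e_0$.
In all cases the total duration is at most $(k+4)T_k\leq T_{k+1}/2$.
This completes the induction.

\emph{Output.}
Produce a maximizer from Lemma~\ref{lem:value} in layer $K$.
Since $|\mathcal L|e_K\leq40v^2Ma/q=a/4$, the total deficit before the last server reaches at least $Y^*-a/4=2\beta\Gamma$, and is zero afterwards.
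The last server then raises the output deficit at rate~1 for a time $\beta\Gamma$.
This satisfies $(P_3)$, because $\theta\leq2\beta\Gamma-\theta$.
\end{proof}

\subsection{From blocks to decay rates}
\label{sec:chain}
It remains to amplify the gap by composition, a standard device, and to add a random source.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $J\geq2$ copies of the block, and let the output flow of each copy be the input flow of the next.
The last output flow is flow~1.
The first input flow starts at a new \emph{source server} of rate $c_0+\varphi$, where $c_0=3$.
Besides its filler, this server carries the only random flow.
Its increment $\xi$ equals $Z=\alpha^{-J}\geq c_0$ with probability $1/Z$, and 0 otherwise.
Hypotheses $(H_1)$--$(H_3)$ hold.
Flow~1 has rate~1, so a schedule has delay $\tau$ exactly when the deficit of flow~1 exceeds $\tau-1$ at some time.

\emph{Suppose that $\val(\Phi)\leq h-\frac12$.}
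Let $\mu$ be the law of $\xi$.
By the variational inequality for relative entropy, any law $\nu$ of mean $x$ satisfies
$$\KL(\nu\|\mu)\geq\frac xZ-\ln\E[e^{\xi/Z}]\geq\frac{x-2}Z\geq\frac{x+1-c_0}Z.$$
In a slot that ends with the source server backlogged, its backlog grows by at most $x+1-c_0$.
So in a scenario of cost $c$ this backlog, and hence the first input deficit, never exceeds $Zc$.
By Lemma~\ref{lem:upper}, the deficit of flow~1 never exceeds $\alpha^JZc=c$.
Thus $I(\tau)\geq\tau-1$, and Theorem~\ref{th:exact} gives $\gamma\geq1$ in both server models.

\emph{Suppose that $\val(\Phi)=h$.}
Choose $b$ such that $b,\beta b,\ldots,\beta^Jb$ are multiples of $b_0$.
Let the random flow use the law of mean $c_0$ for $b$ slots, and $\mu$ afterwards.
This scenario costs at most $b\,c_0\ln(c_0)/Z$.
Plan the first input deficit as $X(t)=t$ for $t\leq b$ and $X(t)=0$ afterwards.
Applying Lemma~\ref{lem:lower} to each copy gives a plan in which flow~1 reaches the deficit $\beta^Jb$.
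Lemma~\ref{lem:realize} turns it into an exact-rate schedule of the blocks with input deficit $\tilde X$.

The source server can deliver this input.
At exact rate, its backlog $Q(t)$ rises to $b$ and then falls back to zero, by one unit per slot.
Hence $Q\geq\tilde X$.
The server forwards the random flow at once and gives its filler the deficit $Q-\tilde X$, which rises by at most $\Lambda$ per slot.
So $I(\beta^Jb)\leq b\,c_0\ln(c_0)/Z$ in both models, for arbitrarily large $b$, and
\begin{equation}
\label{eq:yes}
\gamma\leq c_0\ln(c_0)\,(\alpha/\beta)^J.
\end{equation}

Finally, $(\alpha/\beta)^J\leq2^{-J/q^6}$, while $N$ is at most $J\log J$ times a polynomial in the size of $\Phi$.
If $J$ is a sufficiently large polynomial in that size, depending on $\delta$, the right-hand side of~\eqref{eq:yes} is at most $2^{-N^{1-\delta}}$.
Lemma~\ref{lem:ssat} completes the proof.
\end{proof}

\section{Hardness in Lightly Loaded Networks}
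\label{sec:light}
The tanks of Section~\ref{sec:hard} are used exponentially often, and for this they are almost critically loaded.
We now show that an exponential gap does not depend on heavy traffic.

\begin{theorem}
\label{th:light}
Fix $\delta\in(0,1)$ and a rational $u\in(0,1)$.
In the guaranteed-rate model, it is NP-hard to distinguish $\gamma\leq2^{-N^{1-\delta}}$ from $\gamma\geq1$, even for feedforward networks that satisfy $(H_1)$--$(H_3)$, have one random flow, and have utilization at most $u$ at every server.
\end{theorem}
\begin{proof}
We reduce from set cover~\cite{Karp72}.
We are given $h$ elements, a family of sets that covers them, and an integer $k\leq h$.
The question is whether the smallest size $\opt$ of a cover is at most $k$.
Let $F$ be the number of pairs $(e,S)$ with $e\in S$, and put
$$r=\frac u{10F^2h},\qquad T=\frac hr,\qquad G=h(T+1),\qquad\zeta=\frac1{4(G+Fh)},\qquad\Gamma=\frac{(G+1)T}\zeta.$$

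\emph{The block.}
There are no fillers.
The input flow crosses a \emph{register} of slack $\Gamma/T$.
A \emph{heavy} flow of rate $G$ starts there, and so does a \emph{light} flow of rate $r$ for each pair $(e,S)$.
The heavy flow continues to a \emph{timer} of slack $G(T-1)$, where a \emph{timer flow} of rate $G$ starts.
Each element and each set has a server of rate~1, and the light flow $(e,S)$ crosses server $e$ and then server $S$.
The timer flow and the light flows end at a last server of slack $\eps=(G+2)/u$, where the output flow starts.
The utilization is at most $2\zeta$ at the register, $2/(T+1)$ at the timer, $Fr$ at the element and set servers, and $u$ at the last server.
All these values are at most $u$.

Let $Y(t)$ be the total deficit before the last server.
As before, we choose units in which the input deficit is at most $\Gamma$.

\emph{Upper bound.}
By~\eqref{eq:b}, the register satisfies $t-\st(t)\leq T$, so each light flow leaves it with deficit at most $rT=h$.
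By~\eqref{eq:a} and~\eqref{eq:b}, an element or set server multiplies such a bound by at most $1/(1-Fr)$.
So all light deficits are at most $h'=h/(1-Fr)^2\leq h(1+3Fr)$, and $Fh'+2Fr\leq Fh+\frac12$.

Fix $t$.
Let $s=\st(t)$ at the timer, let $s_0=\st(s)$ at the register, and let $Gx$ be the deficit of the timer flow after the timer at time $t$.
By~\eqref{eq:a} and~\eqref{eq:b},
$$x\leq t-s\qquad\text{and}\qquad0\leq x\leq(s-s_0)-(T-1)(t-s).$$
Since $s-s_0\leq T$, we get $x\leq1$, $t-s\leq2$ and $t-s_0\geq(T+1)x$.
Put $\theta=1-(T+1)(1-x)$, so that $\theta\leq1$ and $t\geq s_0+T+\theta$.
We claim that the light deficits after the set servers sum to at most $Fh+\frac12-\theta\,\opt$ at time $t$.

This is clear if $\theta\leq0$.
Otherwise let $t_1$ be the last time whose start at the register is $s_0$.
Then $s\leq t_1\leq s_0+T$, so $\theta\leq t-t_1\leq2$.
The register is empty one slot after $t_1$.
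There are two cases.
\begin{itemize}
\item At some time in $(t_1,t]$, some light flow has no data in its element server and none in its set server.
Its deficit at time $t$ is then at most $2r$.
The claim follows from $h'\geq\opt$.
\item At the end of each slot in $(t_1,t]$, every light flow has data in one of these two servers.
Fix such a slot, and let $\mathcal U$ be the family of sets that are backlogged at its end.
Each of them transmits at rate at least~1 in this slot.
An element that $\mathcal U$ does not cover is backlogged too.
It transmits at rate at least~1, and these data leave their set servers in the same slot.
So the total output rate of the set servers is at least $|\mathcal U|$ plus the number of uncovered elements, which is at least $\opt$.
The light deficits at time $t$ therefore sum to at most $Fh'+2Fr-(t-t_1)\opt$.
\end{itemize}
This proves the claim.
As $(T+1)\opt\leq G$, we obtain
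$$Y(t)\leq Gx+Fh+\tfrac12-\theta\,\opt\leq G+Fh+\tfrac12-\opt.$$
By~\eqref{eq:a} and~\eqref{eq:b}, the output deficit is at most $\sup_tY(t)/(1+\eps)$.
If $\opt\geq k+1$, it is thus at most $\alpha\Gamma$, where $\alpha\Gamma=(G+Fh-k-\frac12)/(1+\eps)$.

\emph{Lower bound.}
Let $\opt\leq k$.
Assign each element to a set of a minimum cover that contains it.
By minimality, every set of this cover is used.
Suppose that the input deficit drops from $\Gamma$ to zero, and let $\lambda=1-\zeta$.
There are three consecutive phases.
Outside its own phase, a server forwards all its data at once.
\begin{enumerate}
\item For a time $\lambda T$, the register serves only the input flow, at exactly its rate.
There are enough data, since $(\Gamma/T+G+Fr)\lambda T\leq\Gamma$.
\item For a time $\lambda$, the timer serves only the heavy flow, at exactly its rate, which uses up the deficit $\lambda GT$.
Meanwhile, each element server serves only the flow to its assigned set, at rate~1, and each set of the cover transmits at rate~1.
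At the end, $Y\geq\lambda(G+Fh-\opt)\geq G+Fh-k-\frac14$.
\item For a time $\beta\Gamma=(G+Fh-k-\frac14)/(1+\eps)$, the last server serves only the timer flow and the light flows, at exactly its rate.
\end{enumerate}
The output deficit reaches $\beta\Gamma$ and then drops to zero.
All durations are rational, so they are whole numbers of slots for suitable $b$.

\emph{Chaining.}
We have $\alpha\leq\frac12$ and $\beta/\alpha\geq1+\zeta$, and $1/\zeta$ is polynomially bounded.
Repeat the argument of Subsection~\ref{sec:chain} with $c_0=3/u$, without fillers, and with $J$ large enough that $Z\geq c_0$.
The source server has utilization $2u/3$.
If $\opt\leq k$, it serves only the random flow for $b$ slots and then forwards everything, which gives~\eqref{eq:yes}.
If $\opt>k$, we obtain $\gamma\geq1$ as before.
\end{proof}

\section{Consequences for Network Analysis}
\label{sec:consequences}

\subsection{Searching for cuts and parameters}
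An analysis typically makes some choices, such as the cuts, the prolonged flows and the H\"older parameters, and then evaluates a formula.
One may hope that only the search for good choices is hard.
To model this, call an \emph{advised analysis} a polynomial-time algorithm that takes a network and an advice string of polynomial length, and returns a number that never exceeds $\gamma$.

\begin{corollary}
\label{cor:advice}
Fix an advised analysis and a rational $\delta\in(0,1)$.
Unless $\mathrm{NP}=\mathrm{PSPACE}$, there are infinitely many networks with $\gamma\geq1$ on which every advice yields at most $2^{-N^{1-\delta}}$.
In the guaranteed-rate model, unless $\mathrm{NP}=\mathrm{coNP}$, such networks exist below any fixed utilization.
\end{corollary}
\begin{proof}
Otherwise, guess an advice and accept if the result exceeds $2^{-\lceil N^{1-\delta}\rceil}$.
This accepts all but finitely many networks with $\gamma\geq1$, and no large network with $\gamma\leq2^{-N^{1-\delta/2}}$.
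Apply Theorems~\ref{th:main} and~\ref{th:light} with $\delta/2$.
\end{proof}

\subsection{Deterministic network calculus}
The deterministic theory uses continuous time.
A flow has the token-bucket arrival curve $b+rt$ if it sends at most $b+rt$ in any interval of length $t$.
A server has the strict service curve $Ct$ if it transmits at least $Ct$ in any backlogged interval of length $t$.

\begin{corollary}
\label{cor:dnc}
Fix $\delta\in(0,1)$.
For feedforward networks with token-bucket arrival curves, strict service curves $C_jt$ and blind multiplexing, it is PSPACE-hard to approximate the worst-case delay of a flow within a factor $2^{N^{1-\delta}}$.
\end{corollary}
\begin{proof}
Take the network of Subsection~\ref{sec:chain}.
Give the random flow the arrival curve $2+t$, and every other flow the curve $r_ft$.
The backlog of the source server is then at most~2.

The proof of Lemma~\ref{lem:upper} only uses~\eqref{eq:a}, \eqref{eq:b} and the property of $\st_j$ stated in Subsection~\ref{sec:model}.
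These hold in continuous time, with the usual left-continuous processes, and also when flows send less than their rate.
So if $\val(\Phi)\leq h-\frac12$, the total deficit before the server of flow~1 is at most $4\alpha^J$.
By~\eqref{eq:b}, the backlogged periods of this server, and hence the delay, are at most $4\alpha^J$.

If $\val(\Phi)=h$, take the exact-rate schedules from Subsection~\ref{sec:chain}, divide time and data by $b$, and interpolate linearly.
The formerly random flow sends at rate~3 for one time unit and then at rate~1, which respects its arrival curve.
The processes are uniformly Lipschitz, so a subsequence converges locally uniformly as $b\to\infty$.
In the limit, each server transmits at rate $C_j$ whenever its backlog is positive, and flow~1 reaches a deficit of at least $\beta^J$.
The worst-case delay is thus at least $\beta^J$.
We choose $J$ as before.
\end{proof}

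For tree networks, the same quantity can be computed exactly in time $O(n^2+m)$~\cite{Bou18}.
The hardness is therefore due to rejoining flows.

\subsection{Relation to state-of-the-art analyses}
Schmitt, Zdarsky and Fidler~\cite{SZF08} showed that the algebraic analyses are not tight under blind multiplexing, and turned to optimization.
The closest earlier result is due to Bouillard, Jouhet and Thierry~\cite{BJT10,BT16}.
They compute the exact deterministic worst case in feedforward networks with a possibly super-exponential number of linear programs, and prove NP-hardness by a reduction from a covering problem.
The idea of making the scheduler choose which servers to keep backlogged, which we use in Theorem~\ref{th:light}, goes back to that reduction.
We are not aware of an earlier hardness-of-approximation or PSPACE-hardness result for feedforward networks under blind multiplexing.

On the stochastic side, the PMOO analysis of~\cite{BNS21} has been combined with martingales for a class of tandems~\cite{Bou22}.
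Exact decay rates have been obtained by large deviations for particular policies, for example in~\cite{Chang95,BPT98,Sto03}.
Theorem~\ref{th:exact} follows the same principle of finding the cheapest way for a rare event to occur.
It adds the worst case over all policies, and an explicit error term that makes the rate computable.

\subsection{Discussion}
Unfolding~\cite{Bou20,BNS21} creates a copy of a server for each path from it to the flow of interest, so it can have exponential size.
Corollary~\ref{cor:advice} does not apply to it.
Our construction shows that this growth reflects real behaviour, since the schedules of Lemma~\ref{lem:lower} use one server in exponentially many separate rounds.

The hardness results concern the worst case over networks.
Our instances are deep and use rates of very different magnitudes, so good heuristics for practical topologies are not excluded.
The results also say nothing about a fixed policy such as FIFO.
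Theorem~\ref{th:exact} gives the decay rate but no practical prefactor.
We do not know whether the problem remains PSPACE-hard at a fixed utilization below~1.

\section{Conclusion}
\label{sec:conclusion}
For constant-rate servers and arrivals that satisfy $(H_1)$--$(H_3)$, we have determined the complexity of finding the delay decay rate of a feedforward network under blind multiplexing.
The dependencies between rejoining flows need not cost any accuracy in this rate, if polynomial space is available.
However, approximating the rate even within $2^{N^{1-\delta}}$ is PSPACE-hard.
Unless $\mathrm{P}=\mathrm{PSPACE}$, an efficient analysis with a useful accuracy guarantee must therefore restrict the networks or use knowledge of the schedulers.
Networks with few rejoins, or of small depth, are natural next candidates.

\begin{thebibliography}{99}
\bibitem{AB09} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
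\bibitem{BPT98} D.~Bertsimas, I.~Paschalidis, and J.~N. Tsitsiklis. On the large deviations behavior of acyclic networks of G/G/1 queues. \emph{Ann. Appl. Probab.}, 8(4), 1998.
\bibitem{BoNS16} S.~Bondorf, P.~Nikolaus, and J.~B. Schmitt. Quality and cost of deterministic network calculus: design and evaluation of an accurate and fast analysis. arXiv:1603.02094, 2016.
\bibitem{Bou18} A.~Bouillard. Stability and performance guarantees in networks with cyclic dependencies. arXiv:1810.02623, 2018.
\bibitem{Bou20} A.~Bouillard. Trade-off between accuracy and tractability of network calculus in FIFO networks. arXiv:2010.09263, 2020.
\bibitem{Bou22} A.~Bouillard. Stochastic network calculus with localized application of martingales. arXiv:2211.05657, 2022.
\bibitem{BJT10} A.~Bouillard, L.~Jouhet, and \'E.~Thierry. Tight performance bounds in the worst-case analysis of feed-forward networks. In \emph{Proc. IEEE INFOCOM}, 2010.
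\bibitem{BNS21} A.~Bouillard, P.~Nikolaus, and J.~Schmitt. Unleashing the power of paying multiplexing only once in stochastic network calculus. arXiv:2104.14215, 2021.
\bibitem{BT16} A.~Bouillard and \'E.~Thierry. Tight performance bounds in the worst-case analysis of feed-forward networks. \emph{Discrete Event Dyn. Syst.}, 26, 2016.
\bibitem{Chang95} C.-S. Chang. Sample path large deviations and intree networks. \emph{Queueing Syst.}, 20:7--36, 1995.
\bibitem{Chang00} C.-S. Chang. \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{CFLS97} A.~Condon, J.~Feigenbaum, C.~Lund, and P.~Shor. Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J. Comput.}, 26(2), 1997.
\bibitem{Cruz91} R.~L. Cruz. A calculus for network delay, parts I and II. \emph{IEEE Trans. Inf. Theory}, 37(1), 1991.
\bibitem{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
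\bibitem{Fidler06} M.~Fidler. An end-to-end probabilistic network calculus with moment generating functions. In \emph{Proc. IEEE IWQoS}, 2006.
\bibitem{GB19} F.~Geyer and S.~Bondorf. DeepTMA: Predicting effective contention models for network calculus using graph neural networks. In \emph{Proc. IEEE INFOCOM}, 2019.
\bibitem{Karp72} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}. Plenum, 1972.
\bibitem{Pap85} C.~H. Papadimitriou. Games against nature. \emph{J. Comput. Syst. Sci.}, 31(2), 1985.
\bibitem{Sav70} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 4(2), 1970.
\bibitem{SZF08} J.~B. Schmitt, F.~A. Zdarsky, and M.~Fidler. Delay bounds under arbitrary multiplexing: When network calculus leaves you in the lurch\ldots{} In \emph{Proc. IEEE INFOCOM}, 2008.
\bibitem{Sha92} A.~Shamir. IP = PSPACE. \emph{J. ACM}, 39(4), 1992.
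\bibitem{Sto03} A.~L. Stolyar. Control of end-to-end delay tails in a multiclass network: LWDF discipline optimality. \emph{Ann. Appl. Probab.}, 13(3):1151--1206, 2003.
\end{thebibliography}

\appendix
\section{Additional Proofs of Section~\ref{sec:exact}}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:track}}
An $E$-loose schedule is also loose for every larger constant.
It therefore suffices to treat one server, of rate $C$, with output error $4m^2E$, and then to proceed in topological order.
Let $A_i$, $D_i$ and $A_i'$ now denote the processes at this server, and let $A$, $D$ and $A'$ be their sums over the flows.
We write $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ for rounding to multiples of $\eta$.
If no $\eta$ is given, we do not round.

\emph{Total output.}
Set $D'(0)=0$ and
$$D'(t)=\min\Big\{A'(t),\ \max\big(D'(t-1)+C,\ \lfloor D(t)-mE\rfloor\big)\Big\}.$$
This process is non-decreasing, and it grows by at least $C$ in each slot that ends with a backlog.
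Since $A'\geq D-mE$, we have
$$D'\geq\lfloor D-mE\rfloor\geq D-(m+1)E.$$
In the exact-rate model, it follows that $\lfloor D(t)-mE\rfloor\leq\lfloor D(t-1)-mE\rfloor+C\leq D'(t-1)+C$.
So in that model the server never transmits more than $C$.

We also have $D'\leq D+(m+2)E$, by induction on $t$.
If $A(t-1)-D(t-1)\geq E$, then $D(t)\geq D(t-1)+C$, and the bound carries over.
Otherwise $D'(t-1)+C\leq A(t-1)+mE+C\leq D(t)+(m+2)E$.

\emph{Division among the flows.}
Define the non-decreasing caps $U_i=\min\{A_i',\lceil D_i+(2m+1)E\rceil\}$.
We claim that $\sum_iU_i(t)\geq D'(t)$.
This is clear if $U_i(t)=A_i'(t)$ for all $i$.
Otherwise one cap is at least $D_i(t)+(2m+1)E$ and each other cap is at least $D_i(t)-E$, so their sum is at least $D(t)+(m+2)E$.

In each slot we can therefore distribute $D'(t)-D'(t-1)$ greedily among the flows while keeping $D_i'\leq U_i$.
Then $D_i'-D_i\leq(2m+2)E$ for all $i$.
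Together with the lower bound on $D'$, this gives
$$D_i'-D_i\geq-(m+1)E-(m-1)(2m+2)E.$$
Both bounds are at most $4m^2E$ in absolute value.
The construction uses no future arrivals and preserves multiples of $\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:drain}}
Let $\eps=\min_j\eps_j$ and $w=2+2E_0/\eps$.
Let $a_i(t)$ be the amount that flow $i$ sends in slot $t$, and let $z(t)=\sum_i|a_i(t)-\bar a_i|$.
Put
$$Y_j=\sum_{i\in j}X_i^j\qquad\text{and}\qquad V=\sum_{j=1}^nw^{n-j}Y_j.$$
Fix $t\in\{1,\ldots,H\}$, and let $j$ be the first server that is backlogged at time $t$.
For $l<j$ we have $Y_l(t)=0$, so $Y_l$ does not grow in slot $t$.
In that slot, $Y_j$ grows by at most $z(t)-\eps$, and each $Y_l$ with $l>j$ by at most $z(t)+E_0$.
Since $\sum_{l>j}w^{n-l}\leq w^{n-j}/(w-1)\leq w^{n-j}\eps/(2E_0)$, we get
$$V(t)-V(t-1)\leq w^nz(t)-\eps/2.$$
As $V(H)\geq0=V(0)$, it follows that $\sum_tz(t)\geq H\eps/(2w^n)$.

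On the other hand, Pinsker's inequality gives $|a_i(t)-\bar a_i|\leq E_0\sqrt{\KL(\nu_{i,t}\|\mu_i)}$.
By the Cauchy--Schwarz inequality, $\sum_tz(t)\leq E_0\sqrt{mHc}$, where $c$ is the cost of the scenario.
Hence $c\geq H/\kappa$ with $\kappa=m(2E_0w^n/\eps)^2$. \qed

\end{document}
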